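\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Bilevel hyperparameter selection for support vector classification: a uniform constraint qualification and the limits of the global relaxation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the regularization parameter of support vector classification (SVC) by cross-validation leads to a mathematical program with equilibrium constraints (MPEC). Li, Li and Zemkoho proved that its active gradients are positive-linearly independent at every feasible point, with the aim of showing that the global relaxation method (GRM) reaches C-stationary points. We show that their theorem is the case $t=0$ of a stronger one. For arbitrary data, the Mangasarian--Fromovitz constraint qualification (MFCQ) holds at every feasible point of every relaxed problem, with a single modulus for all points and all relaxation parameters $t$ in a bounded range. We then study the GRM with subproblems solved to accuracy $\eps$, again for arbitrary data. Its limits are M-stationary if $\eps\to0$. They are strongly stationary local minimizers if $\eps=O(t)$, and then one linear program recovers an exact local minimizer after finitely many iterations. If $\eps=o(t)$, the selected hyperparameter is a breakpoint of the regularization path or a stationary point of the sum of the reciprocal margins of the misclassified points. Both conditions on $\eps/t$ are sharp. For general nonlinear MPECs, we prove that the MPEC-CPLD can replace the MPEC-MFCQ in the convergence theorem for the GRM.
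\end{abstract}

\section{Introduction}

The accuracy of support vector classification (SVC) \cite{CV} depends on a regularization hyperparameter $C$, which is normally tuned by cross-validation. Kunapuli et al.\ \cite{KBHP} treat this task as a bilevel program and pass to a mathematical program with equilibrium constraints (MPEC). Li, Li and Zemkoho \cite{LLZ} study such an MPEC for the $l_1$-loss SVC and solve it by the global relaxation method (GRM) of Scholtes \cite{Sch}. Their main result \cite[Theorem 3]{LLZ} says that, at each feasible point, no nontrivial nonnegative combination of the active gradients vanishes. They call this property the MPEC-MFCQ, and combine it with a theorem of Hoheisel et al.\ \cite{HKS} to conclude that the GRM converges to C-stationary points.

The condition assumed in \cite{HKS} is stronger, because it allows coefficients of either sign. It is now called the MPEC-MFCQ-T, and an intermediate condition is called the MPEC-MFCQ-R. Later work has concentrated on these two. Qian et al.\ \cite{QLZ} verify the MPEC-MFCQ-R for a model with feature selection, assuming among other things that a Gram matrix is positive definite. J.~Li, Q.~Li and Zemkoho \cite{LLZ2} return to the MPEC of \cite{LLZ}. They show that calmness and the constant positive linear dependence condition (MPEC-CPLD) hold automatically, and they obtain the MPEC-LICQ, MPEC-MFCQ-T and MPEC-MFCQ-R under further assumptions. Wang et al.\ \cite{WLZ} prove the LICQ for a smoothing of the same MPEC by equations. These three papers assume that no validation point lies on a separating hyperplane. Kernel models are treated in \cite{CDLZ,WZA}.

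As for the GRM itself, Kanzow and Schwartz \cite{KS} retain C-stationarity under the MPEC-MFCQ-T when the subproblem with parameter $t$ is solved to accuracy $o(t)$. Ralph and Wright \cite{RW} bound the distance between relaxed and exact solutions under constraint qualifications and second-order conditions. Convergence under the MPEC-MFCQ-R is stated in \cite[Theorem 3.12(i)]{LLZ2}, with reference to \cite{WZA}; Example \ref{ex:R} below contradicts that statement in the form given in \cite{LLZ2}.

Both the MPEC-MFCQ-T and the MPEC-MFCQ-R can fail for SVC, and the property proved in \cite{LLZ} does not by itself imply convergence. This raises two questions. How much regularity does the problem have for \emph{all} data? And which points does the GRM actually find?

Our contributions answer these questions without any assumption on the data. Firstly, we extend the main theorem of \cite{LLZ} from the MPEC to the whole family of its relaxations, with a uniform modulus (Theorem \ref{thm:main}). Secondly, we show that for small $t$ every KKT point of the relaxed problem, even if computed only to accuracy $O(t)$, is within $O(\sqrt t)$ of a strongly stationary local minimizer, which a linear program finds (Theorem \ref{thm:recover}). The iterates need not be bounded. Thirdly, we describe how the limit depends on the accuracy of the subproblem solutions, and we identify the function that governs the choice of $C$ (Theorem \ref{thm:limit} and Proposition \ref{pro:sharp}). This is needed because every value of $C$ belongs to some local minimizer of the MPEC. Finally, for nonlinear MPECs, we weaken the hypothesis of the convergence theorem in \cite{HKS} to the MPEC-CPLD (Theorem \ref{thm:cpld}).

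Section \ref{sec:model} sets up the model and the method. Section \ref{sec:mfcq} proves the uniform MFCQ, and Section \ref{sec:conv} contains the convergence analysis. Section \ref{sec:ex} works out two examples, and Section \ref{sec:end} concludes.

\medskip
\noindent{\bf Notations.} We write $[k]=\{1,\dots,k\}$. The vector $x_+$ is the componentwise positive part of $x$, $\one$ is a vector of ones, and $\one_J$ is the indicator vector of an index set $J$. The $j$-th row of a matrix $R$ is $R_j$, and $x_Z$ is the subvector of $x$ indexed by $Z$.

\section{The bilevel model and its single-level reformulation}\label{sec:model}

We recall the model of \cite{LLZ}, record some elementary properties, and then describe the GRM and the constraint qualifications associated with it.

\subsection{The MPEC reformulation}

Consider $T$-fold cross-validation with $m_1$ validation points and $m_2$ training points per fold, and put $p=Tm_1$ and $q=Tm_2$. Let $A\in\R^{p\times Tn}$ and $B\in\R^{q\times Tn}$ be block diagonal, with one block per fold. The rows of the blocks are the signed data $y_ix_i^\top$ of the validation and training points, respectively. Our results hold for arbitrary matrices $A$ and $B$, so they also cover any fixed kernel. For $C\ge0$, let
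\[
w(C)=\operatorname*{argmin}_w\ \tfrac12\|w\|_2^2+C\|(\one-Bw)_+\|_1,\qquad r(C)=Aw(C),\qquad J(C)=\{i\mid r_i(C)<0\}.
\]
The bilevel problem is to minimize the number $|J(C)|$ of misclassified validation points over a closed interval $\I\subseteq[0,\infty)$ with nonempty interior. In \cite{LLZ}, $\I=[0,\infty)$. We allow bounds on $C$ because $J(0)=\emptyset$ for trivial reasons.

Let $v=(C,\zeta,z,\alpha,\xi)\in\R\times\R^p\times\R^p\times\R^q\times\R^q$. The lower-level KKT conditions and the device of Mangasarian \cite{Man} give the MPEC
\begin{equation}\label{mpec}
\begin{array}{ll}
\min & F(v):=\one^\top\zeta\\[2pt]
\text{s.t.} & 0\le\zeta\perp G^1(v):=AB^\top\alpha+z\ge0,\\
& 0\le z\perp G^2(v):=\one-\zeta\ge0,\\
& 0\le\alpha\perp G^3(v):=BB^\top\alpha-\one+\xi\ge0,\\
& 0\le\xi\perp G^4(v):=C\one-\alpha\ge0,\qquad g(v)\ge0.
\end{array}
\end{equation}
Here $g$ lists the bounds that define $\I$; it is absent in \cite{LLZ}. We have dropped the factor $1/p$ from the objective.

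Put $G=(G^1,\dots,G^4)$, $H(v)=(\zeta,z,\alpha,\xi)$ and $m=2(p+q)$. We collect all constraint functions in the affine map
\[
s(v):=(G(v),H(v),g(v))=Rv+s(0)\in\R^N,\qquad N\ge 2m\ge4p.
\]
Each function $s_j$ with $j\le2m$ belongs to a \emph{pair} $(G_i,H_i)$. The other member of this pair is its \emph{partner} $s_{j'}$. For $t\ge0$, let
\[
\Pi=\{v\mid s(v)\ge0\},\qquad X_t=\{v\in\Pi\mid G_i(v)H_i(v)\le t,\ i\in[m]\},
\]
so that $X_0$ is the feasible set of \eqref{mpec}.

\subsection{Some properties of the MPEC}

The third and fourth systems in \eqref{mpec} are the KKT conditions of the training problem. They are solvable for each $C\ge0$. If $(\alpha,\xi)$ solves them, we call $\alpha$ a \emph{dual solution} at $C$. It satisfies $B^\top\alpha=w(C)$ and maximizes $\one^\top\alpha-\frac12\|B^\top\alpha\|_2^2$ over $[0,C]^q$. In particular, all dual solutions at $C$ share the values of $B^\top\alpha$ and $\one^\top\alpha$. For $C>0$, the quantities $G^3_l$ and $\xi_l$ cannot both be positive, so
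\begin{equation}\label{slack}
G^3=(Bw(C)-\one)_+,\qquad \xi=(\one-Bw(C))_+.
\end{equation}
Let $\sigma(C)$ be the sign vector of $Bw(C)-\one$. We call $C$ a \emph{breakpoint} if $C=0$ or if $\sigma$ is not constant near $C$. The piecewise linearity of $w$ is well known \cite{HRTZ}; we need it in the following form.

\begin{proposition}\label{pro:path}
Let $C_1,C_2>0$ with $\sigma(C_1)=\sigma(C_2)$, and take lower-level KKT solutions at $C_1$ and $C_2$. Then each lower-level pair has a member that vanishes at both, and their convex combinations are KKT solutions. There are finitely many breakpoints, and $w$ is continuous on $[0,\infty)$ and affine between breakpoints.
\end{proposition}

\begin{proof}
By \eqref{slack}, the common vanishing members are $\alpha_l,\xi_l$ if $\sigma_l=1$, they are $G^3_l,G^4_l$ if $\sigma_l=-1$, and they are $G^3_l,\xi_l$ if $\sigma_l=0$. Hence convex combinations are solutions, so $w$ is affine and $\sigma$ is constant between $C_1$ and $C_2$. Each of the finitely many values of $\sigma$ is therefore taken on an interval. Continuity holds because dual solutions are locally bounded and their limits are dual solutions.
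\end{proof}

\begin{definition}[see \cite{SS,HKS}]
Let $v\in X_0$. Suppose that $\nabla F(v)=\sum_j\lambda_j\nabla s_j(v)$, where $\lambda_js_j(v)=0$ for all $j$ and $\lambda_j\ge0$ for $j>2m$. The point $v$ is called C-, M- or S-stationary (strongly stationary) if $\lambda$ can be chosen so that, whenever $s_j(v)=s_{j'}(v)=0$, we have, respectively,
\[
\text{(C) }\lambda_j\lambda_{j'}\ge0;\qquad
\text{(M) }\lambda_j,\lambda_{j'}>0\text{ or }\lambda_j\lambda_{j'}=0;\qquad
\text{(S) }\lambda_j,\lambda_{j'}\ge0.
\]
\end{definition}

The first two systems in \eqref{mpec} say that $z=(-r(C))_+$, that $\zeta_i=1$ if $r_i(C)<0$, and that $\zeta_i=0$ if $r_i(C)>0$. If $r_i(C)=0$, any $\zeta_i\in[0,1]$ is allowed.

\begin{proposition}\label{pro:stat}
Let $v\in X_0$.
\begin{itemize}
\item[(a)] $v$ is C-stationary $\iff$ $v$ is M-stationary $\iff$ $\zeta\in\{0,1\}^p$.
\item[(b)] $v$ is S-stationary $\iff$ $v$ is a local minimizer $\iff$ $\zeta=\one_{J(C)}$.
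\end{itemize}
\end{proposition}

\begin{proof}
(a) If $0<\zeta_i<1$, no active function depends on $\zeta_i$, so no multiplier exists. If $\zeta$ is binary, give the multiplier $1$ to each vanishing function $\zeta_i$, the multiplier $-1$ to each vanishing function $1-\zeta_i$, and $0$ to all others. This proves M-stationarity.

(b) If $\zeta=\one_{J(C)}$, the negative multipliers just constructed occur only where $z_i>0$, so $v$ is S-stationary. If $v$ is S-stationary, then $F(v')-F(v)=\lambda^\top s(v')\ge0$ for $v'\in X_0$ near $v$, because $\lambda_j<0$ forces $s_{j'}(v)>0$ and thus $s_j(v')=0$. If $\zeta\ne\one_{J(C)}$, then $\zeta_i>0=r_i(C)$ for some $i$. Decreasing $\zeta_i$ shows that $v$ is not a local minimizer.
\end{proof}

Thus each $C\in\I$ is the first component of a local minimizer of \eqref{mpec}.

\subsection{The global relaxation method and constraint qualifications}

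For a sequence $t=t_k\downarrow0$, the GRM computes KKT points of
\begin{equation}\tag{NLP-$t$}\label{nlp}
\min\ F(v)\quad\text{s.t.}\quad v\in X_t .
\end{equation}
At $v\in X_0$, consider relations $\sum_{s_j(v)=0}\lambda_j\nabla s_j(v)=0$ with $\lambda\neq0$ and $\lambda_j\ge0$ for $j>2m$. The MPEC-MFCQ-T excludes all of them. The MPEC-MFCQ-R excludes those with $\lambda_j\ge0$ whenever $s_j(v)=s_{j'}(v)=0$. The theorem of \cite{LLZ} excludes those with $\lambda\ge0$.

The MPEC-MFCQ-T fails at $C=0$ for every data set, since $\nabla\alpha_l+\nabla G^4_l$ does not depend on $l$. In Example \ref{ex:four}, even the MPEC-MFCQ-R fails at global minimizers with $C>0$. Moreover, the two weaker conditions do not imply convergence for a general MPEC.

\begin{example}\label{ex:R}
Minimize $-v_3$ subject to $0\le v_1\perp v_2\ge0$ and $0\le v_1+v_3^2\perp v_2+v_3^2\ge0$. At the origin, each active gradient is $(1,0,0)$ or $(0,1,0)$. So the MPEC-MFCQ-R holds there, and the origin is not C-stationary. However, $(0,0,t^{1/4})$ is a KKT point of the relaxed problem. The multipliers are $\frac14t^{-3/4}$ for the second product constraint and $\frac14t^{-1/4}$ for each of $v_1\ge0$ and $v_2\ge0$.
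\end{example}

\section{Fulfilment of a uniform MFCQ}\label{sec:mfcq}

The proof has three stages. We first write the multipliers of all the relaxed problems in a common form. Lemmas \ref{lem:hoff} and \ref{lem:dir} then control the multipliers of those functions $s_j$ whose values are small. In Theorem \ref{thm:main}, the block structure of \eqref{mpec} controls the remaining ones.

\subsection{The cone of multipliers}

\begin{definition}\label{def:cone}
For $t\ge0$ and $v\in X_t$, let $\Lambda_t(v)$ be the set of all $\lambda\in\R^N$ such that
\begin{itemize}
\item $\lambda_j\ge0$ if $s_j(v)=0$;
\item $(\lambda_j,\lambda_{j'})$ is a nonpositive multiple of $(s_{j'}(v),s_j(v))$ if $s_j(v)s_{j'}(v)=t>0$;
\item all other entries are zero.
\end{itemize}
\end{definition}

For $t>0$, the KKT conditions of \eqref{nlp} read $\nabla F=R^\top\lambda$ with $\lambda\in\Lambda_t(v)$. The MFCQ says that $\lambda=0$ is the only element of $\Lambda_t(v)$ with $R^\top\lambda=0$. For $t=0$, this last statement is exactly \cite[Theorem 3]{LLZ}. Every $\lambda\in\Lambda_t(v)$ satisfies $\lambda_j\lambda_{j'}\ge0$ for $j\le 2m$, and
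\begin{equation}\label{sign}
\begin{aligned}
\lambda_j>0\ &\Longrightarrow\ s_j(v)=0,\\
\lambda_j<0\ &\Longrightarrow\ j\le2m,\quad s_j(v)>0,\quad \lambda_{j'}<0,\quad |\lambda_j|\,s_j(v)^2=t\,|\lambda_{j'}|.
\end{aligned}
\end{equation}

\subsection{Two lemmas}

We use Hoffman's error bound \cite{Hof}: the distance from any point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the largest violation.

\begin{lemma}\label{lem:hoff}
There are $\tau\in(0,\frac12]$ and $h\ge1$ with the following property. If $0\le\rho\le\tau$ and $s(v)\ge-\rho\one$, then some $\bar v\in\Pi$ satisfies
\[
s_j(\bar v)=0\ \text{ whenever } s_j(v)\le\rho,\qquad \|\bar v-v\|_1\le h\rho,\qquad \|R(\bar v-v)\|_\infty\le h\rho .
\]
\end{lemma}

\begin{proof}
For $Z\subseteq[N]$, the linear program $\min_{v,\rho}\{\rho\ge0\mid s(v)\ge-\rho\one,\ s_Z(v)\le\rho\one\}$ attains its value $\rho_Z$. Choose $\tau\in(0,\frac12]$ smaller than every positive $\rho_Z$. Given $v$ and $\rho$ as in the statement, the set $Z=\{j\mid s_j(v)\le\rho\}$ has $\rho_Z\le\tau$, hence $\rho_Z=0$. So the system $s\ge0$, $s_Z=0$ is consistent, and $v$ violates it by at most $\rho$. Apply Hoffman's bound and take the largest constant over the finitely many sets $Z$.
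\end{proof}

\begin{lemma}\label{lem:dir}
There is $D>0$ such that, for all $t\ge0$, $v\in X_t$ and $\lambda\in\Lambda_t(v)$,
\[
\|\lambda\|_1\le D\|R^\top\lambda\|_1+(D+1)\sum_{j:\ s_j(v)>\tau}|\lambda_j| .
\]
\end{lemma}

\begin{proof}
There is a point $\hat v$ with $s(\hat v)>0$: take $C$ in the interior of $\I$, $\alpha=\frac C2\one$, $\zeta=\frac12\one$, and $z,\xi$ large. Let $\bar v$ be given by Lemma \ref{lem:hoff} with $\rho=\tau$, and put $d=\hat v-v+M(\bar v-v)$. If $s_j(v)\le\tau$, then $R_jd=s_j(\hat v)-(1+M)s_j(v)$. Taking $M$ large and rescaling $d$, we obtain a solution of
\begin{equation}\label{pattern}
R_jd\ge1\ \text{ if } s_j(v)=0,\qquad R_jd\le-1\ \text{ if } 0<s_j(v)\le\tau .
\end{equation}
This system depends on $v$ only through two index sets. Fix one solution for each of the finitely many systems that occur, and let $D$ bound $\|d\|_\infty$ and $\|Rd\|_\infty$ for these solutions. By \eqref{sign} and \eqref{pattern},
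\[
D\|R^\top\lambda\|_1\ \ge\ \lambda^\top Rd\ \ge\ \sum_{s_j(v)\le\tau}|\lambda_j|-D\sum_{s_j(v)>\tau}|\lambda_j|. \qedhere
\]
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Let $A$ and $B$ be arbitrary. For every $\bar t>0$ there is $\kappa>0$ such that
\[
\|\lambda\|_1\le\kappa\,\|R^\top\lambda\|_1\qquad\text{for all } t\in[0,\bar t\,],\ v\in X_t\ \text{and}\ \lambda\in\Lambda_t(v).
\]
\end{theorem}

\begin{proof}
Otherwise there are $t_k\to t_*\in[0,\bar t\,]$, $v^k\in X_{t_k}$ and $\lambda^k\in\Lambda_{t_k}(v^k)$ with $\|\lambda^k\|_1=1$, $\lambda^k\to\lambda$ and $R^\top\lambda=0$. The sequence $v^k$ may be unbounded. We claim that
\begin{equation}\label{claim}
t_*\lambda_j\lambda_{j'}=0\qquad\text{for all } j\le2m .
\end{equation}
This suffices. Indeed, if $s_j(v^k)>\tau$ and $\lambda^k_j\ne0$, then \eqref{sign} gives $j\le 2m$ and $\tau^2(\lambda^k_j)^2\le t_k\lambda^k_j\lambda^k_{j'}$. By \eqref{claim}, the right-hand side in Lemma \ref{lem:dir} then tends to zero, whereas the left-hand side equals one.

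To prove \eqref{claim}, assume that $t_*>0$. Let $\gamma^1,\dots,\gamma^4$ be the blocks of $\lambda$ belonging to $G^1,\dots,G^4$, and let $\nu^1,\dots,\nu^4$ be those belonging to $\zeta,z,\alpha,\xi$. All products $\gamma^l_i\nu^l_i$ are nonnegative. The $\zeta$- and $z$-components of $R^\top\lambda=0$ read
\[
\nu^1=\gamma^2,\qquad \nu^2=-\gamma^1 .
\]
Hence $\gamma^1_i\nu^1_i+\gamma^2_i\nu^2_i=0$, and both products vanish.

Next we show that $\gamma^1=0$. If $\gamma^1_i<0$, apply \eqref{sign} to the function $\zeta_i$, which lies in $[0,1]$, and pass to the limit. This gives $|\nu^1_i|\ge t_*|\gamma^1_i|>0$, contradicting $\gamma^1_i\nu^1_i=0$. If $\gamma^1_i>0$, then $\nu^2_i<0$. The same argument for the function $1-\zeta_i$ gives $|\gamma^2_i|\ge t_*|\nu^2_i|>0$, contradicting $\gamma^2_i\nu^2_i=0$.

The $\alpha$- and $\xi$-components of $R^\top\lambda=0$ now read $BB^\top\gamma^3+\nu^3-\gamma^4=0$ and $\nu^4=-\gamma^3$. Multiplying the first equation by $\gamma^3$ yields
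\begin{equation}\label{mono}
\|B^\top\gamma^3\|_2^2+(\gamma^3)^\top\nu^3+(\gamma^4)^\top\nu^4=0 .
\end{equation}
So the remaining products vanish too, which proves \eqref{claim}.
\end{proof}

\begin{corollary}\label{cor:mfcq}
\begin{itemize}
\item[(a)] For every $t>0$, the MFCQ holds at every feasible point of \eqref{nlp}. In particular, every local minimizer of \eqref{nlp} is a KKT point.
\item[(b)] Replace $F$ by any continuously differentiable function $f$. If $t_k\downarrow0$ and KKT points $v^k$ of the relaxed problems converge to $v^*$, then all their multipliers $\lambda^k\in\Lambda_{t_k}(v^k)$ are bounded, and $v^*$ is C-stationary.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is immediate. In (b), we have $\|\lambda^k\|_1\le\kappa\|\nabla f(v^k)\|_1$, and \eqref{sign} gives $|\lambda^k_j|s_j(v^k)^2\le t_k\|\lambda^k\|_1$. So every accumulation point of $\lambda^k$ is a multiplier for C-stationarity.
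\end{proof}

By comparison, \cite{HKS} gives the MFCQ for \eqref{nlp} only for small $t$, and only near a point at which the MPEC-MFCQ-T holds.

\section{Convergence of the GRM}\label{sec:conv}

For the objective $F$, much more than C-stationarity is true, even with inexact subproblem solutions. After a preparatory lemma, we prove a bound for fixed $t$ and then pass to the limit. The last subsection treats nonlinear constraints.

\subsection{Approximate KKT points}

The following notion is that of \cite{KS}, with the multipliers taken nonnegative.

\begin{definition}
Let $t>0$ and $\eps\ge0$. We call $v$ an \emph{$\eps$-KKT point} of \eqref{nlp} if there are $\mu\in\R^N_+$ and $\delta\in\R^m_+$ such that, at $v$ and for all $i$ and $j$,
\begin{gather*}
\Big\|\nabla F-R^\top\mu+\sum_i\delta_i\nabla(G_iH_i)\Big\|_\infty\le\eps,\\
s_j\ge-\eps,\qquad G_iH_i\le t+\eps,\qquad |\mu_js_j|\le\eps,\qquad |\delta_i(G_iH_i-t)|\le\eps .
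\end{gather*}
\end{definition}

At such a point, every direction $d$ satisfies
\begin{equation}\label{test}
\nabla F^\top d\ \ge\ -\eps\|d\|_1+\sum_j\mu_jR_jd-\sum_i\delta_i\nabla(G_iH_i)(v)^\top d .
\end{equation}
We say that $s_j$ has \emph{rate} $\beta_j$ along $d$ if $R_jd=\beta_js_j(v)$.

\begin{lemma}\label{lem:rate}
Let $v$ be an $\eps$-KKT point of \eqref{nlp}.
\begin{itemize}
\item[(a)] If $s_j$ has a rate in $[-M,M]$ along $d$, then $\mu_jR_jd\ge-M\eps$.
\item[(b)] If $G_i$ and $H_i$ have rates in $[-M,M]$ with nonpositive sum, then $-\delta_i\nabla(G_iH_i)(v)^\top d\ge-2M\eps$.
\item[(c)] If $\eps\le\frac1{10}$ and $\zeta_i\ge\frac12$, then $z_i>0$ and $t-2\eps z_i\le z_i(1-\zeta_i)\le t+\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is clear. In (b), the expression equals $\delta_iG_iH_i$ times a number in $[0,2M]$, and $\delta_iG_iH_i\ge\delta_it-\eps\ge-\eps$.

For (c), let $\mu'$, $\delta'$ and $\delta''$ be the multipliers of $\zeta_i\ge0$, $\zeta_iG^1_i\le t$ and $z_i(1-\zeta_i)\le t$. Since $\zeta_i\ge\frac12$, we have $\mu'\le2\eps$ and $\delta'G^1_i\ge-2\eps$. The $\zeta_i$-component of the gradient condition gives
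\[
\delta''z_i\ge1-\eps-\mu'+\delta'G^1_i\ge1-5\eps\ge\tfrac12 .
\]
Hence $z_i>0$ and $t-z_i(1-\zeta_i)\le\eps/\delta''\le2\eps z_i$. The upper bound is part of the definition.
\end{proof}

\subsection{Recovery of an exact local minimizer}

With $\tau$ and $h$ from Lemma \ref{lem:hoff}, put $\rho_*=\tau(2h)^{-N-1}$ and $K=5N/\rho_*$. These constants depend only on $A$, $B$ and $\I$.

\begin{theorem}\label{thm:recover}
Let $v$ be an $\eps$-KKT point of \eqref{nlp}, where $\omega:=t+\eps\le K^{-2}$, and let $J=\{i\mid\zeta_i>\frac12\}$.
\begin{itemize}
\item[(a)] We have $\|\zeta-\one_J\|_1\le K\omega$, and $z_i\ge t/(K\omega)$ for all $i\in J$.
\item[(b)] The linear program
\begin{equation}\label{lp}
\min_{\bar v}\ \|\bar v-v\|_1\quad\text{s.t.}\quad s(\bar v)\ge0,\qquad s_j(\bar v)=0\ \text{ whenever } s_j(v)\le\sqrt\omega
\end{equation}
is solvable. Each solution satisfies $\bar v\in X_0$, $\bar\zeta=\one_J$, $\|\bar v-v\|_1\le h\sqrt\omega$ and $|F(\bar v)-F(v)|\le K\omega$.
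\item[(c)] Suppose also that $\eps\le\theta t$ and $h\sqrt\omega\le\varrho:=1/(2K(1+\theta))$. Then $\bar v$ is S-stationary, and it minimizes $F$ over $\{v'\in X_0\mid\|v'-\bar v\|_\infty<\varrho\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The intervals $(\rho,2h\rho]$ with $\rho=\tau(2h)^{-l}$, $l\in[N+1]$, are disjoint. So one of them contains none of the $N$ numbers $s_j(v)$. Fix this $\rho$, and note that $\rho_*\le\rho\le\frac14$ and $\eps\le\omega\le\rho^2$. Call $s_j$ \emph{small} if $s_j(v)\le\rho$, and \emph{large} if $s_j(v)>2h\rho$. Since $G_iH_i\le\omega$, each pair has a small member.

Let $\tilde v$ be the point given by Lemma \ref{lem:hoff} for this $\rho$. Along $\tilde v-v$, the small functions have rate $-1$ and the large ones have rates in $[-\frac12,\frac12]$. Put $u_i=\min\{\zeta_i,1-\zeta_i\}$. Then
\[
u_i\ge-\eps,\qquad |u_i|=|\zeta_i-(\one_J)_i|=\min\{|\zeta_i|,|1-\zeta_i|\}.
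\]
We obtain a direction $d$ from $\tilde v-v$ by changing some of its $\zeta$-components. The $\zeta_i$-component affects only the rates of $\zeta_i$ and $1-\zeta_i$.
\begin{itemize}
\item If $z_i$ is large, we change nothing. Here $1-\zeta_i$ is small, so the component is $1-\zeta_i=u_i\le\omega/\rho_*$.
\item If $z_i$ is small, we set the component to $-u_i$. Then $\zeta_i$ and $1-\zeta_i$ have rates in $[-1,1]$, and $z_i$ has rate $-1$. If $\zeta_i\le\frac12$, then $\zeta_i$ has rate $-1$. Otherwise $\zeta_i$ is large, so its partner $G^1_i$ has rate $-1$.
\end{itemize}
Thus all rates along $d$ lie in $[-1,1]$, and each pair has a member with rate $-1$. Also $\|d\|_1\le1+p$. By \eqref{test} and Lemma \ref{lem:rate}(a),(b),
\[
\sum_{z_i\text{ large}}u_i-\sum_{z_i\text{ small}}u_i=\nabla F^\top d\ge-(1+p+N+2m)\eps .
\]
Since $|u_i|\le u_i+2\eps$, it follows that
\[
\|\zeta-\one_J\|_1\le\frac{2p\,\omega}{\rho_*}+(1+3p+N+2m)\eps\le\frac{4N\omega}{\rho_*}\le(K-2)\omega .
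\]
For $i\in J$, Lemma \ref{lem:rate}(c) now gives $t\le z_i(1-\zeta_i+2\eps)\le K\omega z_i$.

(b) Lemma \ref{lem:hoff} with $\rho=\sqrt\omega$ shows that \eqref{lp} is feasible, with value at most $h\sqrt\omega$. Each pair has a member that is at most $\sqrt\omega$ at $v$, so $\bar v\in X_0$. As $K\omega\le\sqrt\omega$, part (a) shows that \eqref{lp} forces $\bar\zeta=\one_J$. The bound on the objective values follows from (a).

(c) For $i\in J$ we have $\bar z_i\ge t/(K\omega)-h\sqrt\omega\ge\varrho$. So each $v'\in X_0$ with $\|v'-\bar v\|_\infty<\varrho$ has $z'_i>0$, and hence $\zeta'_i=1$, for all $i\in J$. Therefore $F(v')\ge|J|=F(\bar v)$. S-stationarity follows from Proposition \ref{pro:stat}.
\end{proof}

Step \eqref{lp} is an active-set identification in the spirit of \cite{FFK,LF}. It involves none of the constants $\tau$, $h$ and $K$.

\begin{remark}\label{rem:global}
If $t\le K^{-2}$ and $v$ is a global minimizer of \eqref{nlp}, then $\bar C$ solves the bilevel problem exactly. Indeed, $v$ is a KKT point by Corollary \ref{cor:mfcq}, and so
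$|J(\bar C)|\le F(\bar v)\le F(v)+Kt<\min_{C\in\I}|J(C)|+1$.
\end{remark}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:recover} also hold for the feature selection MPEC in \cite[(23)]{QLZ}, provided that each lower bound on a hyperparameter is below the upper bound. That MPEC has the same first two systems, with $B^\top\alpha$ replaced by $w=B^\top\alpha+\alpha'-\alpha''$. It has two more systems, $0\le\alpha'\perp\overline w+w\ge0$ and $0\le\alpha''\perp\overline w-w\ge0$, where $\overline w$ holds the feature bounds. Only two steps change. In Lemma \ref{lem:dir}, take interior hyperparameters and $\alpha',\alpha''>0$ with $w=0$. In \eqref{mono}, the square becomes $\|B^\top\gamma^3+\gamma^5-\gamma^6\|_2^2$, and the products for the two new systems are added.
\end{remark}

\subsection{The limit points and the selected hyperparameter}

For $J\subseteq[p]$, define
\[
\Phi_J(C)=\sum_{i\in J}\frac1{|r_i(C)|}
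\]
on the relatively open set where $r_i(C)<0$ for all $i\in J$.

\begin{theorem}\label{thm:limit}
Let $t_k\downarrow0$ and $\eps_k\to0$. Let $v^k$ be an $\eps_k$-KKT point of {\rm(NLP-$t_k$)}, let $v^*$ be an accumulation point of $v^k$, and put $J=J(C^*)$.
\begin{itemize}
\item[(a)] The point $v^*$ is M-stationary.
\item[(b)] If $\eps_k=O(t_k)$, then $v^*$ is S-stationary and is a local minimizer of \eqref{mpec}.
\item[(c)] If $\eps_k=o(t_k)$, then $C^*$ is a breakpoint, or
\begin{equation}\label{vi}
\Phi_J'(C^*)(C-C^*)\le0\qquad\text{for all } C\in\I \text{ near } C^* \text{ with } J(C)=J .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $v^k\to v^*$. Clearly $v^*\in X_0$. By Theorem \ref{thm:recover}(a), the vector $\zeta^*$ is binary. If $\eps_k=O(t_k)$, the same result shows that $\zeta^*_i=1$ implies $z^*_i>0$, so $\zeta^*=\one_J$. Thus (a) and (b) follow from Proposition \ref{pro:stat}.

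For (c), suppose that $\sigma$ is constant on $[C^*-\eta,C^*+\eta]\subset(0,\infty)$. Take $C^+\in\I$ in this interval with $J(C^+)=J$. Let $v^+\in X_0$ have first component $C^+$ and $\zeta^+=\one_J$. Write $s^*$, $s^+$ and $s^k$ for the values of $s$ at $v^*$, $v^+$ and $v^k$, and split $[N]$ into
\[
Z=\{j\mid s^*_j=s^+_j=0\},\qquad Y=\{j\mid s^*_j=0<s^+_j\},\qquad P=\{j\mid s^*_j>0\}.
\]
Each pair has a member in $Z$. For the lower-level pairs this is Proposition \ref{pro:path}. For the others, $Z$ contains $G^1_i$ and $G^2_i$ if $i\in J$, and it contains $\zeta_i$ and $z_i$ if $i\notin J$.

\emph{Step 1. If $j\in Y$ and $j\le2m$, then $|s^k_{j'}|=O(t_k)$.}
The vectors $\zeta$, $G^2$, $z$, $G^3$ and $\xi$ have the same supports at $v^*$ and $v^+$. So $s_j$ is some $G^1_i$ with $i\notin J$, some $\alpha_l$, or some $G^4_l$. In the first case the partner is $\zeta_i$, and Theorem \ref{thm:recover}(a) applies.

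For the other two cases, let $\alpha^-$ be a dual solution at $2C^*-C^+$. By Proposition \ref{pro:path}, $\tilde\alpha=\frac12(\alpha^++\alpha^-)$ is a dual solution at $C^*$. The number
\[
a^\top G^3(v^k)+(C^*\one-a)^\top\xi^k=(B^\top a)^\top B^\top\alpha^k-\one^\top a+C^*\one^\top\xi^k
\]
is the same for all dual solutions $a$ at $C^*$. For $a=\alpha^*$ it is at most $O(t_k)$, because each function with a nonzero coefficient on the left has a partner with a positive limit. For $a=\tilde\alpha$, the coefficients on the left are nonnegative and the functions are at least $-\eps_k$. Hence $|G^3_l(v^k)|=O(t_k)$ if $\tilde\alpha_l>0$, and $|\xi^k_l|=O(t_k)$ if $\tilde\alpha_l<C^*$. This covers both cases, since $\alpha^+_l>0$ implies $\tilde\alpha_l>0$, and $\alpha^+_l<C^+$ implies $\tilde\alpha_l<C^*$.

\emph{Step 2. A test direction.}
Fix $M\ge1$ larger than $|s^+_j-s^*_j|/s^*_j$ for all $j\in P$. At $v^k$, consider the direction $v^+-v^*+M(v^*-v^k)$. The functions in $Z$ have rate $-M$. For large $k$, those in $P$ have rates in $[-M,M]$. In particular, for $i\in J$, the rate $\beta^k_i$ of $z_i$ tends to $(z^+_i-z^*_i)/z^*_i$.

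For each $i\in J$, replace the $\zeta_i$-component of this direction by $\beta^k_i(1-\zeta^k_i)$, and call the result $d^k$. The sequence $d^k$ is bounded. Now $1-\zeta_i$ has rate $-\beta^k_i$, opposite to that of its partner. The rate of $\zeta_i$ tends to zero, and its partner has rate $-M$. So for large $k$, Lemma \ref{lem:rate}(a) applies to all $j\notin Y$, and Lemma \ref{lem:rate}(b) applies to all pairs with no member in $Y$.

For $j\in Y$ we have $R_jd^k\to s^+_j>0$, so $\mu^k_jR_jd^k\ge0$ for large $k$. If such a $j$ belongs to the pair $(G_i,H_i)$, Step 1 gives
\[
s^k_js^k_{j'}=o(t_k),\qquad \nabla(G_iH_i)(v^k)^\top d^k=s^k_{j'}\,(R_jd^k-Ms^k_j)=O(t_k).
\]
The first relation implies $\delta^k_i\le2\eps_k/t_k$ for large $k$. So this pair contributes $O(\eps_k)$ to \eqref{test}. Altogether, $\nabla F^\top d^k\ge-O(\eps_k)$.

\emph{Step 3. Passage to the limit.}
We have
\[
\nabla F^\top d^k=-M\sum_{i\notin J}\zeta^k_i+\sum_{i\in J}\beta^k_i(1-\zeta^k_i)\le Mp\,\eps_k+\sum_{i\in J}\beta^k_i(1-\zeta^k_i).
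\]
By Lemma \ref{lem:rate}(c), $(1-\zeta^k_i)/t_k\to1/z^*_i$ for $i\in J$. Dividing by $t_k$ and letting $k\to\infty$, we get
\[
0\le\sum_{i\in J}\frac{z^+_i-z^*_i}{(z^*_i)^2}=-\Phi_J'(C^*)(C^+-C^*).
\]
The equality holds because $z_i=-r_i(C)$ for $i\in J$, and $r$ is affine on $[C^*-\eta,C^*+\eta]$.
\end{proof}

\begin{corollary}\label{cor:finite}
There is a finite set $\mathcal C\subset\I$, depending only on $A$, $B$ and $\I$, with the following property. If $\eps_k=o(t_k)$ in Theorem \ref{thm:limit}, then either $C^*\in\mathcal C$, or the set of misclassified points and all their margins are constant near $C^*$.
\end{corollary}

\begin{proof}
Remove from $\I$ its endpoints, the breakpoints, and the points at which $J(\cdot)$ is not locally constant. These are finitely many. On each remaining open interval, \eqref{vi} reads $\Phi_J'(C^*)=0$, and $\Phi_J''=\sum_{i\in J}2(r_i')^2/|r_i|^3$. So either $\Phi_J'$ has at most one zero there, or $r_i'=0$ for all $i\in J$.
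\end{proof}

The next result shows that both conditions on $\eps_k/t_k$ are sharp. It also gives a converse to Theorem \ref{thm:limit}(c).

\begin{proposition}\label{pro:sharp}
\begin{itemize}
\item[(a)] Let $v$ be a local minimizer of \eqref{mpec}, and let $\theta\ge0$ satisfy $\theta z_i\ge1$ for $i\in J(C)$. Then $v$ is a $\theta t$-KKT point of \eqref{nlp} for all $t>0$. Hence every $C\in\I$ can occur as a limit when $\eps_k=O(t_k)$.
\item[(b)] Suppose that $J(\cdot)$ is not constant on $\I$, and that $\eps_k/t_k\to\infty$. Then there is a bounded sequence of $\eps_k$-KKT points of {\rm(NLP-$t_k$)}, defined for large $k$, none of whose accumulation points is a local minimizer of \eqref{mpec}.
\item[(c)] Let $J=J(C^*)$, and let $C^*$ be a strict local maximizer of $\Phi_J$ on $\{C\in\I\mid J(C)=J\}$. Then, for small $t$, there are local minimizers of \eqref{nlp} whose first components tend to $C^*$ as $t\downarrow0$.
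\end{itemize}
\end{proposition}

\begin{proof}
(a) Give the multiplier $1$ to $\zeta_i\ge0$ for $i\notin J(C)$, the multiplier $1/z_i$ to $z_i(1-\zeta_i)\le t$ for $i\in J(C)$, and $0$ to all other constraints. The only nonzero residuals are $t/z_i\le\theta t$.

(b) For some $i_0$, the set $\{C\in\I\mid r_{i_0}(C)<0\}$ has a boundary point $C^*$ relative to $\I$, and $r_{i_0}(C^*)=0$. Since $r$ is piecewise affine, there are $c>0$ and an open interval $U\subset\I$ with endpoint $C^*$ on which $J(C)$ is a fixed set containing $i_0$, and $|r_i(C)|\ge c|C-C^*|$ for $i\in J(C)$. Take local minimizers $v^k$ of \eqref{mpec} with $C^k\in U$ and $|C^k-C^*|=t_k/(c\eps_k)$. They are $\eps_k$-KKT points by (a), and they are bounded by \eqref{slack}. Each accumulation point has $\zeta_{i_0}=1$, although $i_0\notin J(C^*)$. Apply Proposition \ref{pro:stat}.

(c) Let $U$ be a compact neighborhood of $C^*$ in $\I$ on which $\Phi_J$ is defined and the strict maximality holds. Replacing $z$ by $(-AB^\top\alpha)_+$ and $\xi$ by $(\one-BB^\top\alpha)_+$ preserves both $F$ and membership in $X_t$. Points of this form with $C\in U$ lie in a compact set independent of $t$. So $F$ has a minimizer $v^t$ of this form on $\{v\in X_t\mid C\in U\}$.

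Take a local minimizer of \eqref{mpec} with first component $C^*$, and lower $\zeta_i$ to $1-t/|r_i(C^*)|$ for $i\in J$. For small $t$ this point lies in $X_t$, so $F(v^t)\le|J|-t\Phi_J(C^*)$. Let $v'\in X_0$ be the limit of $v^t$ along a sequence $t\downarrow0$. For $i\in J$ we have $z^t_i\to|r_i(C')|>0$ and $\zeta^t_i\ge1-t/z^t_i$. Therefore
\[
\Phi_J(C^*)+\frac1t\sum_{i\notin J}\zeta^t_i\ \le\ \sum_{i\in J}\frac1{z^t_i}\ \longrightarrow\ \Phi_J(C').
\]
It follows that $\zeta'_i=0$ for $i\notin J$, so $J(C')=J$, and that $\Phi_J(C')\ge\Phi_J(C^*)$. Hence $C'=C^*$. Thus $C^t\to C^*$, and for small $t$ the point $v^t$ is a local minimizer of \eqref{nlp}.
\end{proof}

\subsection{Extension to nonlinear constraints}

In this subsection, the objective $f$ and the map $s=(G,H,g)$ are arbitrary continuously differentiable functions. Definition \ref{def:cone} and \eqref{sign} are unchanged. The \emph{MPEC-CPLD} \cite{HKS} holds at a feasible point $v^*$ if the following is true for each family of functions $s_j$ that vanish at $v^*$: if their gradients at $v^*$ satisfy a nontrivial linear relation with nonnegative coefficients for $j>2m$, then their gradients are linearly dependent throughout a neighborhood of $v^*$.

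This condition follows from the MPEC-MFCQ-T, and it holds for all affine constraints. It is preserved when an equation is written as two inequalities, so equality constraints are covered as well. The constant rank step in the next proof is similar to an argument of Andreani et al.\ \cite{AMS}.

\begin{theorem}\label{thm:cpld}
Let $t_k\downarrow0$, and let KKT points $v^k$ of the relaxed problems converge to a point $v^*$ at which the MPEC-CPLD holds. Then $v^*$ is C-stationary.
\end{theorem}

\begin{proof}
Write $\nabla f(v^k)=\sum_j\lambda^k_j\nabla s_j(v^k)$ with $\lambda^k\in\Lambda_{t_k}(v^k)$. Pass to a subsequence on which the sign of each $\lambda^k_j$ is constant. Let $S=\{j\mid\lambda^k_j\ne0,\ s_j(v^*)=0\}$ and $S_-=\{j\in S\mid\lambda^k_j<0\}$. For $j\in S$, put $c_j=\operatorname{sign}(\lambda^k_j)s_j$ and $\eta^k_j=|\lambda^k_j|$. By \eqref{sign}, $c_j(v^k)\le0$, with strict inequality exactly on $S_-$. If $j\notin S$ and $\lambda^k_j\ne0$, then \eqref{sign} gives $j'\in S_-$ and $|\lambda^k_j|=O(t_k\eta^k_{j'})$. Hence
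\begin{equation}\label{uk}
u^k:=\sum_{j\in S}\eta^k_j\nabla c_j(v^k)=\nabla f(v^k)+O\big(t_k\|\eta^k_{S_-}\|_1\big).
\end{equation}

Call $L\subseteq S$ \emph{singular} if a nontrivial nonnegative combination of the gradients $\nabla c_j(v^*)$, $j\in L$, vanishes. There is a constant $K'$ such that, for all large $k$:
\begin{itemize}
\item[(i)] if $L$ is singular, then the gradients $\nabla c_j(v^k)$, $j\in L$, are linearly dependent;
\item[(ii)] if $L$ is not singular, then $\|\eta\|_1\le K'\|\sum_{j\in L}\eta_j\nabla c_j(v^k)\|_2$ for all $\eta\in\R^L_+$.
\end{itemize}
Here (i) is the MPEC-CPLD, and (ii) follows from compactness and continuity.

The vector $\eta^k$ lies in the pointed polyhedron $\{\eta\ge0\mid\sum_{j\in S}\eta_j\nabla c_j(v^k)=u^k\}$. So it is a convex combination $\hat\eta^k$ of vertices plus a sum of extreme directions. The gradients on the support of a vertex are linearly independent. By (i) and (ii), $\|\hat\eta^k\|_1\le K'\|u^k\|_2$.

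Let $L$ be the support of an extreme direction. It is singular by (ii). Its proper subsets have linearly independent gradients at $v^k$, so by (i) they are not singular. Thus $L$ is a minimal singular set. Its gradients at $v^*$ therefore have rank $|L|-1$ and satisfy a relation with all coefficients positive. By the MPEC-CPLD, the rank equals $|L|-1$ near $v^*$.

Fix $l\in L$. By the constant rank theorem, $c_l=\phi(c_{L\setminus\{l\}})$ near $v^*$, where $\phi$ is continuously differentiable, $\phi(0)=0$, and all partial derivatives of $\phi$ are negative near $0$. If $L=\{l\}$, this means that $c_l$ vanishes near $v^*$. Since $c_L(v^k)\le0$, it follows that $c_L(v^k)=0$ for large $k$, that is, $L\cap S_-=\emptyset$.

There are only finitely many sets $L$, so $\eta^k_{S_-}=\hat\eta^k_{S_-}$ for all large $k$. By \eqref{uk}, $\|\hat\eta^k\|_1\le K'\|\nabla f(v^k)\|_2+O(t_k\|\hat\eta^k\|_1)$. Thus $\hat\eta^k$ is bounded, and any accumulation point $\hat\eta\ge0$ satisfies $\nabla f(v^*)=\sum_{j\in S}\hat\eta_j\nabla c_j(v^*)$. The multipliers of partners never have opposite signs, and those of $g$ are nonnegative. So $v^*$ is C-stationary.
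\end{proof}

\section{Examples}\label{sec:ex}

Both examples use $T=2$ and can be checked by hand. We write $b_i=y_ix_i$.

\begin{example}\label{ex:four}
Let the folds be $\{b_1,b_2\}$ and $\{b_3,b_4\}$, where $b_1=(1,0)$, $b_2=(0,2)$ and $b_3=b_4=(1,-1)$. Let $\I=[\frac18,2]$, and index all variables by the data points. With $c=\min\{2C,\frac12\}$, the two classifiers are $(\min\{C,1\},c)$ and $(c,-c)$. Hence
\[
r_1=c,\qquad r_2=-2c,\qquad r_3=r_4=\min\{C,1\}-c .
\]
So $J(C)=\{2,3,4\}$ for $C<\frac12$, and $J(C)=\{2\}$ for $C\ge\frac12$.

\emph{The MPEC-MFCQ-R fails.} For each $C\ge\frac12$ there is a global minimizer with $\alpha_3=\alpha_4=\frac14$. There, the functions $G^3_3$, $G^3_4$, $\xi_3$ and $\xi_4$ vanish and have positive partners, while $\nabla G^3_3-\nabla G^3_4-\nabla\xi_3+\nabla\xi_4=0$.

\emph{Most non-global local minimizers cannot be limits.} For $J=\{2,3,4\}$, we have $\Phi_J=9/(4C)$ on $[\frac18,\frac14]$ and $\Phi_J=1+4/(1-2C)$ on $[\frac14,\frac12)$. By Theorem \ref{thm:limit}(c), the only possible limits in $[\frac18,\frac12)$ for $\eps_k=o(t_k)$ are $\frac18$ and $\frac14$. By Proposition \ref{pro:sharp}(c), the value $\frac18$ does occur.

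\emph{Step \eqref{lp} cannot be omitted.} For small $t$ and $C>\frac14$, let $a_t(C)$ be the root in $(0,\frac12)$ of $(C-\frac a2)(1-2a)=t$. It is strictly increasing in $C$. Let $v\in X_t$ with $C\ge\frac12$, and put $a=\alpha_3+\alpha_4$. From $\xi_3,\xi_4\ge1-2a$ and $\min\{\alpha_3,\alpha_4\}\le\frac a2$ we get $a\ge a_t(\frac12)$. Since $z_2\ge2a$, it follows that $F(v)\ge1-t/(2a_t(\frac12))$.

Now take $C=\frac12-t$ and $a=a_t(C)$. Use the exact lower-level solution for $b_1,b_2$, and set
\[
\alpha_3=\alpha_4=\tfrac a2,\qquad \xi_3=\xi_4=1-2a,\qquad z=(0,2a,t,t),\qquad \zeta=\big(0,1-\tfrac t{2a},0,0\big).
\]
This point of $X_t$ has a strictly smaller objective value. So for all small $t$, every global minimizer of \eqref{nlp} has $F<1$, yet its hyperparameter satisfies $C<\frac12$ and misclassifies three points. By Remark \ref{rem:global}, step \eqref{lp} returns a value $\bar C\ge\frac12$, which misclassifies one.
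\end{example}

\begin{example}
Let $n=1$, $b_1=b_2=1$ and $\I=[0,\infty)$, so that $A$ and $B$ are the $2\times2$ identity matrix. For $t\le1$, the point with $C=1$, $\zeta=z=0$, $\alpha=(1-\sqrt t)\one$ and $\xi=\sqrt t\,\one$ is a global minimizer of \eqref{nlp}. Since $\xi_1=G^4_1=\sqrt t$, its $l_1$-distance to $X_0$ is at least $\sqrt t$. So the square root in Theorem \ref{thm:recover}(b) cannot be improved.
\end{example}

\section{Conclusion}\label{sec:end}

The positive-linear independence theorem of Li, Li and Zemkoho extends, for arbitrary data, to an MFCQ that is uniform over all relaxed problems with $t$ in a bounded range. With subproblem accuracy $O(t)$, the limits of the GRM are strongly stationary local minimizers, and a linear program recovers an exact local minimizer after finitely many iterations. With accuracy $o(t)$, the choice of $C$ away from breakpoints is governed by the reciprocal margins of the misclassified points. Our constants depend on the data and may be very large, and we have not determined exactly which breakpoints can be limits. As Example \ref{ex:four} shows, the GRM need not find a global minimizer.

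\begin{thebibliography}{99}\small

\bibitem{AMS} Andreani, R., Mart\'inez, J.M., Schuverdt, M.L.: On the relation between constant positive linear dependence condition and quasinormality constraint qualification. J. Optim. Theory Appl. \textbf{125}, 473--483 (2005)

\bibitem{CDLZ} Coniglio, S., Dunn, A., Li, Q., Zemkoho, A.: Bilevel hyperparameter optimization for nonlinear support vector machines. Optimization Online (2023)

\bibitem{CV} Cortes, C., Vapnik, V.: Support-vector networks. Mach. Learn. \textbf{20}, 273--297 (1995)

\bibitem{FFK} Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. \textbf{9}, 14--32 (1998)

\bibitem{HRTZ} Hastie, T., Rosset, S., Tibshirani, R., Zhu, J.: The entire regularization path for the support vector machine. J. Mach. Learn. Res. \textbf{5}, 1391--1415 (2004)

\bibitem{Hof} Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards \textbf{49}, 263--265 (1952)

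\bibitem{HKS} Hoheisel, T., Kanzow, C., Schwartz, A.: Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints. Math. Program. \textbf{137}, 257--288 (2013)

\bibitem{KS} Kanzow, C., Schwartz, A.: The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Math. Oper. Res. \textbf{40}, 253--275 (2015)

\bibitem{KBHP} Kunapuli, G., Bennett, K.P., Hu, J., Pang, J.-S.: Classification model selection via bilevel programming. Optim. Methods Softw. \textbf{23}, 475--489 (2008)

\bibitem{LLZ2} Li, J., Li, Q., Zemkoho, A.: On constraint qualifications for MPECs with applications to bilevel hyperparameter optimization for machine learning. arXiv:2508.12850 (version of May 2026)

\bibitem{LLZ} Li, Q., Li, Z., Zemkoho, A.: Bilevel hyperparameter optimization for support vector classification: theoretical analysis and a solution method. arXiv:2110.01697 (2021)

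\bibitem{LF} Lin, G.-H., Fukushima, M.: Hybrid approach with active set identification for mathematical programs with complementarity constraints. J. Optim. Theory Appl. \textbf{128}, 1--28 (2006)

\bibitem{Man} Mangasarian, O.L.: Misclassification minimization. J. Global Optim. \textbf{5}, 309--323 (1994)

\bibitem{QLZ} Qian, Y., Li, Q., Zemkoho, A.: Global relaxation-based LP-Newton method for multiple hyperparameter selection in support vector classification with feature selection. arXiv:2312.10848 (2023)

\bibitem{RW} Ralph, D., Wright, S.J.: Some properties of regularization and penalization schemes for MPECs. Optim. Methods Softw. \textbf{19}, 527--556 (2004)

\bibitem{SS} Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. \textbf{25}, 1--22 (2000)

\bibitem{Sch} Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. \textbf{11}, 918--936 (2001)

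\bibitem{WLZ} Wang, Y., Li, Q., Zhang, L.: A highly efficient single-loop smoothing damped Newton method for large-scale bilevel hyperparameter optimization of SVC. arXiv:2506.22603 (2025)

\bibitem{WZA} Ward, S.J., Zemkoho, A., Ahipa\c{s}ao\u{g}lu, S.D.: Mathematical programs with complementarity constraints and application to hyperparameter tuning for nonlinear support vector machines. Optimization Online (2025)

\end{thebibliography}
\end{document}
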